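# Simultaneous No-Regret Learning for Concave Social Welfare Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online social welfare maximization with $K$ arms and $N$ agents when the learner does not know the welfare function. Zhang, Deo-Campo Vuong, and Luo (2024) obtain $\sqrt T$-regret for any single concave, Pareto optimal welfare function under adversarial utilities and full-information feedback. They ask whether one algorithm can serve a whole class of such functions, in the spirit of omniprediction. We show that it can, and we determine the optimal exponent.

Our algorithm publishes one forecast per round, and each planner plays the lottery that is best for her own welfare function under that forecast. The largest regret over *all* Lipschitz, concave, Pareto optimal functions is $\widetilde O(K^3N^{1/3}T^{2/3})$ in expectation, although this class has metric entropy exponential in $N$. The exponent stays the same when the class is enlarged to contain Nash social welfare and all other power means. For anonymous Lipschitz functions, the dependence on $N$ is polylogarithmic. Finally, we prove that every forecaster suffers $\widetilde\Omega(T^{2/3})$ regret, even with two arms, logarithmically many agents, and anonymous functions.

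## 1 Introduction

In online social welfare maximization, a planner repeatedly chooses a lottery over $K$ arms. Each arm gives a utility to each of $N$ agents, and the lottery is scored by applying a social welfare function (SWF) to the agents' expected utilities. The SWF expresses a view on how to trade efficiency against equity, and there is no agreement on which view is right. Utilitarian, egalitarian, Gini, and Nash social welfare (NSW) are all in common use.

Recent work by Zhang et al. (2024) treats a known SWF. For adversarial utilities, they rule out sublinear NSW regret under bandit feedback. Under full information, they achieve $O(\sqrt{KT\log T})$ regret for every concave, Pareto optimal SWF, using an algorithm that follows the gradients of that SWF. Their paper ends by asking whether a single algorithm can handle a class of SWFs at once, as an omnipredictor (Gopalan et al., 2022) does for a class of losses.

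Different SWFs prefer different lotteries, so no single sequence of lotteries can do this. As in omniprediction, what is shared is a *forecast*. Each planner treats it as the true distribution of the next utility matrix and best responds. The goal is for all planners to have low regret on the same run.

The difficulty is the size of the class. Linear SWFs force the forecast to be random, and this randomness must then work for every SWF at once. Concave Lipschitz functions of $N$ variables have $\delta$-entropy of order $\delta^{-N/2}$ (Bronshtein, 1976), so covering and basis arguments give a regret exponent that tends to $1$ as $N$ grows. We show that the exponent need not depend on $N$. Our contributions are as follows.

- (Section 3.1) We give a forecaster with $\widetilde O(K^3N^{1/3}T^{2/3})$ regret simultaneously for all Lipschitz, concave, Pareto optimal SWFs. For a larger class that also contains NSW, all power means, and all mixtures of these functions, the bound is $\widetilde O(K^3N^{4/3}T^{2/3})$. The main idea is to add artificial outcomes that turn each planner's own concavity into a regularizer. Planners who receive little regularization are nearly linear on the data, and a heavy-tailed random walk stabilizes all of them together.

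- (Section 3.2) For anonymous Lipschitz SWFs, the bound improves to $\widetilde O(K^3T^{2/3})$, which depends on the population size only through logarithms.

- (Section 3.3) If a uniformly random arm is played with a small probability, we obtain $T^{3/4}$-regret for all concave, Pareto optimal SWFs with a given modulus of continuity. The modulus enters only logarithmically.

- (Section 4) We prove that the exponent $2/3$ is optimal, even for two arms and anonymous Lipschitz SWFs. Serving all planners with one forecast is therefore polynomially harder than serving any one of them.

### 1.1 Related Work

Fair multi-agent bandits were introduced by Hossain et al. (2021) and studied further by Jones et al. (2023) and Zhang et al. (2024). In all three, the algorithm is given the SWF.

Our performance measure is the U-calibration error of Kleinberg et al. (2023), applied to welfare maximization. For $m$ possible outcomes, Luo et al. (2024) show that the optimal rate is $\Theta(\sqrt{mT})$ when the supremum over losses is outside the expectation. With the supremum inside, as it is here, they treat classes with small covering numbers and classes on which Follow-the-Leader is already stable. See Frongillo et al. (2026) for later refinements. Our outcome space is a continuum, and even binary utilities give $m=2^{KN}$.

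For vector outcomes, Noarov et al. (2023), Roth and Shi (2024), and Rivkin et al. (2026) bound the swap regret of downstream agents whose utilities are linear in the outcome. The closest result for nonlinear utilities is that of Lu et al. (2025). They allow contexts, swap regret, and adaptive adversaries, which we do not. Their general bounds are exponential in the dimension of the outcome, with improvements for particular families such as CES and Cobb–Douglas utilities. Tang et al. (2025) obtain dimension-free decision calibration in the batch setting for smoothed best responses. To our knowledge, no exponent below $1$ and independent of $N$ was previously known for the class of all concave Lipschitz SWFs.

Several of our tools have precedents. Perturbing the leader with artificial outcomes is due to Daskalakis and Syrgkanis (2016), and the be-the-leader argument is standard (Kalai and Vempala, 2005). Random-walk perturbations, with bounded steps, appear in Devroye et al. (2013). Our tail bound for occupation times uses the argument of Khas'minskii (1959). Liu et al. (2026) prove lower bounds for contextual binary omniprediction by choosing the loss after the outcomes are revealed. We also choose the objective in hindsight, with a different construction.

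## 2 Preliminaries

**General Notation.** We assume $K,T\ge2$ and set $\Lambda=\log_2(2NKT)$. The notation $\widetilde O$ and $\widetilde\Omega$ hides powers of $\Lambda$. We write $\Delta_K$ for the simplex, $e_i$ for a standard basis vector, and $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$. The uniform distributions on $[K]$ and $[K]\setminus\{i\}$ are $\pi$ and $\pi_i$. Inequalities between vectors are coordinatewise. Row $i$ of a matrix $u_t$ is $u_{t,i}$. A dyadic interval is a set of rounds of the form $\{(l-1)2^k+1,\dots,l2^k\}$.

**Social Welfare Functions.** In this paper, an SWF is a continuous, concave function $f:[0,1]^N\to[0,1]$ that is Pareto optimal, meaning nondecreasing in each coordinate. Let $\eta=(2NKT)^{-4}$. We use four classes.

- $\mathcal F_{\rm lip}$ contains all SWFs that are $1$-Lipschitz in $\ell_\infty$. These include the weighted utilitarian, egalitarian, and generalized Gini functions.
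- $\mathcal F_{\rm anon}$ contains the members of $\mathcal F_{\rm lip}$ that are invariant under permutations of the agents.
- $\mathcal F_d$ contains all SWFs with $|f(x)-f(y)|\le\eta$ whenever $\|x-y\|_\infty\le2^{-d}$.
- $\mathcal F_d^{\rm reg}$ contains the *regular* members of $\mathcal F_d$. Writing $h_n(s)=f(\mathbf 1-(1-s)e_n)$, these are the ones that satisfy

$$
f(y)-f(x)\le\|y-x\|_\infty+\sum_{n=1}^N\big(h_n(y_n)-h_n(x_n)\big)\qquad\text{for all }x\le y. \tag{1}
$$

Every $1$-Lipschitz SWF and every supermodular SWF satisfies (1). The class $\mathcal F_d^{\rm reg}$ is convex. For some $d=O(N\Lambda^2)$, it contains $\mathcal F_{\rm lip}$ and every power mean $(\frac1N\sum_n\mu_n^\rho)^{1/\rho}$ with $\rho\in[-\infty,1]$, including NSW at $\rho=0$ (Lemma C.3).

**Problem Setup.** As in Zhang et al. (2024), the environment knows the algorithm and fixes $u_1,\dots,u_T\in[0,1]^{K\times N}$ in advance. In round $t$, the forecaster publishes a distribution $Q_t$ on $[0,1]^{K\times N}$ and then observes $u_t$. A planner with SWF $f$ plays

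$$
p_t^f\in\arg\max_{p\in\Delta_K}\ \mathbb E_{u\sim Q_t}f(u^\top p).
$$

Ties go to the lexicographically smallest maximizer. Our upper bounds hold under any tie-breaking rule. Define

$$
\mathrm{Reg}(f)=\max_{p\in\Delta_K}\sum_{t=1}^Tf(u_t^\top p)-\sum_{t=1}^Tf(u_t^\top p_t^f),
\qquad
\mathrm{UReg}(\mathcal F)=\mathbb E\Big[\sup_{f\in\mathcal F}\mathrm{Reg}(f)\Big].
$$

When $f$ is clear, we write $p_t=p_t^f$ and $g_t(p)=f(u_t^\top p)$.

**Connection to Omniprediction.** Best response is the usual post-processing in omniprediction and U-calibration. Some such restriction is needed, since otherwise the forecaster could publish the history and leave each planner to run her own learning algorithm. Here the planners keep no state, and the forecaster never sees their SWFs or their actions.

## 3 Upper Bounds

### 3.1 Regularizing Each Planner with Her Own Concavity

Algorithm 1 publishes the empirical distribution together with two kinds of artificial outcomes. For an interval $I$ of rounds, let $\bar u_I$ be the average of the $K|I|$ rows observed during $I$.

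> **Algorithm 1: Forecasting for all social welfare functions**
>
> **Input:** a rate $\varepsilon\in(0,1]$ and an integer $d\ge1$.
>
> **Initialization:** Set $Z_1=\mathbf 0\in\mathbb R^K$. Start a list $\mathcal P_1$ of weighted pairs. It contains $(\mathbf 0,\mathbf 1)$ with weight $T$, and $(\mathbf 1-e_n,\mathbf 1)$ with weight $T/N$ for each $n\in[N]$.
>
> **For** $t=1,\dots,T$:
>
> 1. Publish the normalization $Q_t$ of the measure $M_t$ made of three parts.
>    - *History:* mass $1$ on each $u_s$ with $s<t$.
>    - *Bonus:* mass $Z_{t,i}$ on $e_i\mathbf 1^\top$ for each $i\in[K]$.
>    - *Hedging:* for each pair in $\mathcal P_t$ with weight $w$, each of its two orderings $(a,b)$, each $i\in[K]$, and each $k\in\{0,\dots,d\}$, take the matrix whose $j$-th row is $a+2^{-k-1}(z+\mathbb 1\{j=i\})(b-a)$. Put mass $\varepsilon w$ on $z=0$, and spread another $\varepsilon w$ uniformly over $z\in[0,1]$.
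> 2. Observe $u_t$. Form $\mathcal P_{t+1}$ by appending:
>    - $(u_{t,i},u_t^\top\pi_i)$ with weight $1$, for each $i\in[K]$;
>    - $(\bar u_{I^-},\bar u_{I^+})$ with weight $|I|/2$, for each dyadic interval $I$ with $|I|\ge2$ that ends at $t$, where $I^\pm$ are its halves.
> 3. Set $Z_{t+1,i}=Z_{t,i}+\sum_{k=0}^{\lceil\log_2T\rceil}2^k\beta_{t,i,k}U_{t,i,k}$, with independent $\beta_{t,i,k}\sim\mathrm{Ber}(\varepsilon2^{-k})$ and $U_{t,i,k}\sim\mathrm{Unif}[0,1]$.

The artificial mass is $\widetilde O(dK^2\varepsilon T)$ in expectation, so for small $\varepsilon$ the forecast eventually stays close to the empirical distribution.

**Theorem 3.1.** *With $d\ge4\Lambda$ and $\varepsilon=\min\{1,K(N/T)^{1/3}\}$, Algorithm 1 guarantees*

$$
\mathrm{UReg}(\mathcal F_{\rm lip})=\widetilde O\big(dK^3N^{1/3}T^{2/3}\big),
\qquad
\mathrm{UReg}(\mathcal F_d^{\rm reg})=\widetilde O\big((d+N)K^3N^{1/3}T^{2/3}\big).
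$$

The bounds in the introduction follow by taking $d=\lceil4\Lambda\rceil$ and $d=O(N\Lambda^2)$. The full proof is in Appendix A, and we sketch it here.

For a pair $(a,b)$, define its *hedging gain* by

$$
J_{a,b}(x)=f\big(a+\tfrac x2(b-a)\big)+f\big(b+\tfrac x2(a-b)\big)-f(a)-f(b),\qquad x\in[0,2].
$$

Let $J_t$ be the weighted sum of these functions over $\mathcal P_t$, and set

$$
H_t(s)=\sum_{k=0}^dJ_t(2^{-k}s),\qquad\Psi_t(s)=\int_0^1H_t(s+z)\,dz.
$$

The planner maximizes $F_t(p)=\int f(u^\top p)\,dM_t(u)$. By construction,

$$
F_t(p)=\sum_{s<t}g_s(p)+\sum_{i=1}^KZ_{t,i}f(p_i\mathbf 1)+\varepsilon\sum_{i=1}^K\big(H_t(p_i)+\Psi_t(p_i)\big)+c_t, \tag{2}
$$

where $c_t\ge0$ does not depend on $p$. She therefore follows a regularized leader, with a regularizer that the forecaster cannot evaluate.

Let $m_t$ be the gap between the two largest values among $F_t(e_1),\dots,F_t(e_K)$. Ignoring factors of $K$ and logarithms, the proof has three steps.

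First, $F_t$ decreases quadratically away from its maximizer, with coefficient $\varepsilon\max\{J_t(1),m_t\}$. The appearance of $m_t$ is the delicate part. A large gap does not force the planner onto the best arm, because $F_t$ may rise steeply as she leaves that vertex. We show that any such rise is recorded by $J_t$ near $0$. The scales $2^{-k}$ then convert it into curvature where she plays.

Second, if $J_t(1)\le r$, then the cumulative welfare difference between any two arms is within $O(r)$ of a path in a fixed linear space of dimension $\widetilde O(N)$. Thus the planners who rely on the random bonus form a low-dimensional family.

Third, the bonus walk spends only $\widetilde O(r/\varepsilon)$ rounds within distance $r$ of any fixed path, with an exponential tail. A union bound shows that, for every $f$ at once, only $\widetilde O(Nr/\varepsilon)$ rounds have $\max\{J_t(1),m_t\}\le r$. The regret is then $\widetilde O(\varepsilon T+N/\varepsilon^2)$, and balancing the two terms gives the exponent $2/3$.

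For a non-Lipschitz SWF such as NSW, the pairs $(\mathbf 1-e_n,\mathbf 1)$ also create a barrier at the boundary of the simplex. This plays the role of the log-barrier in Zhang et al. (2024).

### 3.2 Anonymous Welfare Functions

The factor $N^{1/3}$ comes from the dimension of the space of linear SWFs. Up to affine transformations, the only anonymous linear SWF is the mean, and a few more pairs let us exploit this.

Let $S$ be the cyclic shift of the agents. For each observed row $x$, set $x^{(l)}=2^{-l}\sum_{a=0}^{2^l-1}S^ax$. In Step 2, also append $(x^{(l)},S^{2^l}x^{(l)})$ with weight $1$ for each $0\le l<\lceil2\Lambda\rceil$.

**Theorem 3.2.** *With these extra pairs, $d=\lceil4\Lambda\rceil$, and $\varepsilon=\min\{1,KT^{-1/3}\}$, Algorithm 1 guarantees $\mathrm{UReg}(\mathcal F_{\rm anon})=\widetilde O(K^3T^{2/3})$.*

### 3.3 General Welfare Functions with Uniform Mixing

The stability analysis does not use regularity. Condition (1) only converts small movements into small losses of welfare. Mixing in the uniform lottery has the same effect, at a worse rate.

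**Theorem 3.3.** *Suppose that each planner plays $(1-\gamma)p_t^f+\gamma\pi$ in place of $p_t^f$, where $\gamma=\min\{1,KT^{-1/4}\}$. With $\varepsilon=T^{-1/4}$, Algorithm 1 guarantees*

$$
\mathrm{UReg}(\mathcal F_d)=\widetilde O\big(dK^2T^{3/4}+K^5N\sqrt T\big).
$$

## 4 Lower Bound

We next show that the exponent in Theorems 3.1 and 3.2 cannot be improved.

**Theorem 4.1.** *There is an absolute constant $c_0>0$ such that the following holds. Let $K=2$ and $4\le n\le N$. For every forecaster, some sequence of utility matrices gives*

$$
\mathrm{UReg}(\mathcal F_{\rm anon})\ge c_0\,n^{-4}\,T^{\frac23-\frac{16}{n-3}}-1.
$$

*In particular, the regret is $\Omega(T^{2/3}/\log^4T)$ when $N\ge3+\lceil\log_2T\rceil$.*

Taking $n$ to be a large constant rules out every bound $C(N,K)T^\alpha$ with a fixed $\alpha<2/3$, whatever the function $C$.

The proof is in Appendix B. In the hard instance, the advantage of arm 1 in round $t$ is proportional to $c\sigma_t+\theta_t$. Here $\sigma_t$ is a random sign that the forecaster observes after the round. The sequence $\theta$ is encoded in the SWF, so it can be chosen in hindsight.

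Suppose the forecaster has regret $R$, and divide time into blocks of length $B\approx R$. A planner with $c=0$ must follow a persistent signal $\theta$ within one block. Because the forecast objective is linear in the SWF, the same signal also steers a planner with large $c$ whenever her lottery is nearly balanced.

This leaves two cases in each block. If her lottery is often unbalanced, we choose $\theta_t$ to oppose it. If it is usually balanced, we steer it against the fluctuation of the signs $\sigma_t$, which is worth about $c\sqrt B$. With $c\approx\sqrt B$, she loses $\Omega(B)$ either way. Dividing the SWF by $c$ to make it Lipschitz gives $R\gtrsim T/\sqrt R$.

One obstacle remains: changing $\theta_t$ changes the SWF, and so could change the planner's *earlier* actions. We remove this effect exactly by an orthogonal projection.

## 5 Conclusion

A single sequence of forecasts gives low regret to all planners with Lipschitz concave welfare functions or power means, and the optimal exponent for the resulting class is $2/3$.

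Several questions remain. We have not optimized the dependence on $K$, or the dependence on $N$ outside the anonymous Lipschitz class. We do not know whether exact best responses can achieve $T^{2/3}$-regret on all of $\mathcal F_d$. Our upper bounds also require the utilities to be fixed in advance, and the rate against an adaptive environment is open.

## A Omitted Details in Section 3

The total weight of $\mathcal P_{T+1}$ is at most $2T+KT+\frac T2\log_2T\le KT\Lambda$. We use only the bound $4KT\Lambda$, which also covers the extra pairs of Section 3.2. The hedging mass is then at most $\Gamma T$, where

$$
\Gamma=16K^2(d+1)\Lambda\varepsilon.
$$

Each claimed bound dominates $\Gamma T$ up to logarithms, and regret is at most $T$. We may therefore assume $\Gamma\le1$.

Let $W$ be the total bonus and hedging mass in $M_{T+1}$. Since $\mathbb E\|Z_{T+1}\|_1\le\varepsilon K\Lambda T\le\Gamma T$, we have $\mathbb EW\le2\Gamma T$.

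Choose $q_t\in\arg\max(F_t+g_t)$ and put $\delta_t=\mathrm{TV}(p_t,q_t)$. If $f(\mathbf 1)-f(\mathbf 0)\le1/T$, then $\mathrm{Reg}(f)\le1$, so we discard such $f$. For any other $f\in\mathcal F_d$, the *normalized* function $(f-f(\mathbf 0))/(f(\mathbf 1)-f(\mathbf 0))$ has the same maximizers $p_t,q_t$. Its hedging gain satisfies

$$
J_t(2^{-d})\le4KT\Lambda\cdot2T\eta\le\frac1{2T}. \tag{3}
$$

### A.1 Proof of Theorem 3.1

Lemma A.4 below provides deterministic subspaces $V_{\tau,i,j}\subseteq\mathbb R^\tau$ of dimension at most $D=N\Lambda$. Consider two events, where $C$ is a large absolute constant.

**Event 1.** $\|Z_{T+1}\|_1\le T$.

**Event 2.** For all $\tau\in[T]$, $i\ne j$, $r\ge1$, and $y\in V_{\tau,i,j}$ with $\|y\|_\infty\le2KT$,

$$
\#\{t\le\tau:|y_t+Z_{t,i}-Z_{t,j}|\le r\}\le CD\Lambda^2r/\varepsilon.
$$

Event 1 fails with probability at most $\Gamma$ by Markov's inequality. Event 2 fails with probability at most $1/T$ by Lemma A.5. These failures contribute at most $\Gamma T+1$ to $\mathrm{UReg}$. Neither event depends on $f$, and we now assume that both hold. Lemma A.6 then gives

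$$
\sum_{t=1}^T\delta_t=\widetilde O\big(K^5D/\varepsilon^2+\varepsilon T\big). \tag{4}
$$

In the rest of this subsection, $f$ is not normalized.

**Regret decomposition.** Let $S_t=g_t(q_t)-g_t(p_t)-\big(F_t(p_t)-F_t(q_t)\big)$. Artificial mass is never removed. If $w_t$ is the amount added after round $t$, then

$$
\max F_{t+1}\le F_t(q_t)+g_t(q_t)+w_t=\max F_t+g_t(p_t)+S_t+w_t.
$$

Also, $\max F_1$ is at most the initial mass, and $\sum_tg_t\le F_{T+1}$. Summing over $t$ gives

$$
\mathrm{Reg}(f)\le W+\sum_{t=1}^TS_t. \tag{5}
$$

**Lipschitz functions.** We have $\|u_t^\top(q_t-p_t)\|_\infty\le\delta_t$, so $S_t\le\delta_t$. By (4) and (5), the regret is $\widetilde O(dK^2\varepsilon T+K^5N/\varepsilon^2)$. This is the first claim.

**Regular functions.** Fix $t$ and drop it from the notation. Let $\mathcal I=\{i:q_i>p_i\}$, and put $Y_i=H(q_i)-H(p_i)\ge0$ for $i\in\mathcal I$.

We first bound $g(q)-g(p)$. Apply (1) with $x=u^\top\min\{p,q\}$ and $y=u^\top q$. By monotonicity of $f$ and concavity of $h_n$,

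$$
g(q)-g(p)\le\delta+\sum_{i\in\mathcal I}\sum_{n=1}^N\big(h_n(u_{i,n}q_i)-h_n(u_{i,n}p_i)\big).
$$

A term with $u_{i,n}\le2^{-d}$ is at most $\eta$. Otherwise, choose $0\le k<d$ with $2^{-k-1}<u_{i,n}\le2^{-k}$. Since $h_n'\le2$ on $[1/2,1]$, for almost every $s\in(0,1)$,

$$
u_{i,n}h_n'(u_{i,n}s)\le2^{-k}h_n'(2^{-k-1}s)\le2\frac{d}{ds}J_{\mathbf 1-e_n,\mathbf 1}(2^{-k}s)+2.
$$

The pair $(\mathbf 1-e_n,\mathbf 1)$ has weight $T/N$, and every term of $H$ is nondecreasing on $[0,1]$. Integrating and summing yields

$$
g(q)-g(p)\le(2N+1)\delta+KN\eta+\frac{2N}T\sum_{i\in\mathcal I}Y_i. \tag{6}
$$

Next we bound $F(p)-F(q)$. In (2), replace $\Psi$ by its tangent at $p_i$ in each coordinate $i\in\mathcal I$. The resulting function is concave and has the same directional derivatives at $p$, so it is still maximized at $p$. Therefore

$$
F(p)-F(q)\ge\varepsilon\sum_{i\in\mathcal I}\int_{p_i}^{q_i}\big(\Psi'(p_i)-\Psi'(s)\big)ds\ge\frac\varepsilon4\sum_{i\in\mathcal I}(q_i-p_i)Y_i. \tag{7}
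$$

The last step uses $\Psi'(p_i)-\Psi'(s)\ge\frac12(H(s)-H(p_i))$ from Lemma A.1, and then the concavity of $H$.

Finally, we claim that

$$
\varepsilon Y_i\le6T(q_i-p_i). \tag{8}
$$

The total mass of $M_t$ is at most $3T$, so $\varepsilon H(p_i)\le F(p)\le3T$. If $p_i>1/2$, then (8) follows from $Y_i\le(q_i-p_i)H(p_i)/p_i$.

If $p_i\le1/2$, let $\alpha=(q_i-p_i)/(1-p_i)$ and $p'=(1-\alpha)p+\alpha e_i$, so that $p_i'=q_i$. The function $r\mapsto F(r)-\varepsilon H(r_i)$ is concave and nonnegative. Hence

$$
F(p)\ge F(p')\ge(1-\alpha)\big(F(p)-\varepsilon H(p_i)\big)+\varepsilon H(q_i).
$$

This gives $\varepsilon Y_i\le\alpha F(p)$, and (8) follows.

Combining (6)–(8),

$$
\begin{aligned}
S_t&\le(2N+1)\delta_t+KN\eta+K\max_{z\ge0}\frac{6Tz}\varepsilon\Big(\frac{2N}T-\frac{\varepsilon z}4\Big)\\
&=(2N+1)\delta_t+KN\eta+\frac{24KN^2}{\varepsilon^2T}.
\end{aligned}
$$

By (4) and (5), the regret is $\widetilde O((dK^2+N)\varepsilon T+K^5N^2/\varepsilon^2)$. This is the second claim. ∎

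### A.2 Stability of the Best Responses

We use the elementary properties of hedging gains in Lemma C.2 throughout.

**Lemma A.1.** *The function $\Psi_t$ has an absolutely continuous derivative on $[0,1]$. For every $x\in(0,1]$ and almost every $s\in(0,x)$,*

$$
-\Psi_t''(s)\ge\frac12H_t'(s)\ge\frac{J_t(x)-J_t(2^{-d})}{2x}.
$$

*Proof.* Drop the index $t$. We have $\Psi'(s)=H(1+s)-H(s)$, and $H$ is continuous and concave on $[0,2]$. This proves absolute continuity.

The derivative $J'$ is nonincreasing, nonnegative on $(0,1)$, and nonpositive on $(1,2)$. Since $1+s\ge2s$,

$$
H'(1+s)\le\sum_{k=1}^d2^{-k}J'(2^{-k+1}s)\le\frac12H'(s).
$$

This proves the first inequality. For the second, concavity gives

$$
2^{-k}J'(2^{-k}s)\ge\frac{J(2^{-k+1}x)-J(2^{-k}x)}x\qquad(1\le k\le d).
$$

Sum over $k$ and use $J(2^{-d}x)\le J(2^{-d})$. ∎

For a concave function $G$ on $\Delta_K$, define its *excess* by $\mathrm{Ex}[G](p)=G(p)-\sum_ip_iG(e_i)$. The excess is concave and nonnegative. Let $J^s$ be the sum of the hedging gains of the $K$ pairs $(u_{s,i},u_s^\top\pi_i)$, and let $\nu_s=\max_p\mathrm{Ex}[g_s](p)$.

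**Lemma A.2.** *We have $\mathrm{Ex}[g_s](\pi)\le J^s(1)$ and $\nu_s\le KJ^s(1)$. Under Event 1, if $x\in(0,1]$ and $p_i\ge1-x$ for some $i$, then*

$$
\mathrm{Ex}[F_t](p)\le5K^2J_t(x).
$$

*Proof.* Write $E=\mathrm{Ex}[g_s]$. By Lemma C.2(c), for each arm $j$ and each $y\in[0,1]$,

$$
E\big((1-y)e_j+y\pi_j\big)\le yE(\pi_j)+J_{u_{s,j},\,u_s^\top\pi_j}(2y). \tag{9}
$$

Take $y=1-1/K$ and sum over $j$. Concavity gives $\sum_jE(\pi_j)\le KE(\pi)$, so $KE(\pi)\le(K-1)E(\pi)+J^s(1)$. This is the first claim. The second follows from Lemma C.1, because $\pi\ge p/K$ for every $p$.

For the last claim, we bound the excess of each part of (2).

*History.* If $x\ge1/(2K)$, then $E(p)\le KJ^s(1)\le2K^2J^s(x)$. Otherwise, put $y=Kx$. Then $(1-y)e_i+y\pi_i\ge p/2$, so Lemma C.1 and (9) give

$$
E(p)\le2\big(K^2xJ^s(1)+J^s(2Kx)\big)\le4K^2J^s(x).
$$

*Bonus.* The excess of a function $p\mapsto\psi(p_j)$ is $\psi(p_j)-(1-p_j)\psi(0)-p_j\psi(1)$. Every coordinate satisfies $\min\{p_j,1-p_j\}\le x$. For $\psi(s)=f(s\mathbf 1)$, the excess is thus at most $J_{\mathbf 0,\mathbf 1}(2p_j)\le2J_{\mathbf 0,\mathbf 1}(x)$. Under Event 1, the bonus contributes at most $2TJ_{\mathbf 0,\mathbf 1}(x)$. History and bonus together contribute at most $4K^2J_t(x)$.

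*Hedging.* Each function $\psi(s)=J_t(2^{-k}(s+z))$ satisfies $|\psi(s)-\psi(s')|\le J_t(|s-s'|)$. Its excess at $s$ is therefore at most $J_t(s)+sJ_t(1)\le2J_t(s)$. In the same way it is at most $2J_t(1-s)$. These functions have total coefficient $2\varepsilon K(d+1)\le1/2$ in (2), so they contribute at most $J_t(x)$. ∎

For a normalized $f$, define

$$
\kappa_t=\max\Big\{J_t(1),\frac{m_t}{10K^2}\Big\},\qquad\lambda_t=\frac{\varepsilon\kappa_t}{8K}.
$$

**Lemma A.3.** *Suppose that $f$ is normalized, Event 1 holds, and $\kappa_t\ge1$. For every $q$ with $\delta=\mathrm{TV}(p_t,q)\ge1/T$,*

$$
F_t(p_t)-F_t(q)\ge\lambda_t\delta^2.
$$

*Proof.* Suppose the inequality fails. Let $i$ maximize $F_t(e_i)$, and put $x=1-\min\{p_{t,i},q_i\}$. Then $x\ge\delta$.

We first show that $J_t(x)\ge\kappa_tx$. If $\kappa_t=J_t(1)$, this follows from concavity. Otherwise $m_t=10K^2\kappa_t$, so $\lambda_t\delta^2\le m_tx/2$. Both points $r\in\{p_t,q\}$ then satisfy $F_t(r)\ge F_t(e_i)-m_tx/2$. The one with $r_i=1-x$ also satisfies

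$$
\sum_jr_jF_t(e_j)\le F_t(e_i)-m_tx.
$$

Its excess is at least $m_tx/2$, and Lemma A.2 gives $J_t(x)\ge\kappa_tx$.

Since $\kappa_tx\ge1/T$, Lemma A.1 and (3) show that $-\Psi_t''\ge\kappa_t/4$ almost everywhere on $[0,x]$. For $j\ne i$, both $p_{t,j}$ and $q_j$ lie in this interval. Moreover, $\sum_{j\ne i}|q_j-p_{t,j}|\ge\delta$, so $\sum_{j\ne i}(q_j-p_{t,j})^2\ge\delta^2/K$.

By (2), the function $\alpha\mapsto F_t((1-\alpha)p_t+\alpha q)$ is therefore strongly concave on $[0,1]$ with parameter $2\lambda_t\delta^2$. It is maximized at $0$, so it drops by at least $\lambda_t\delta^2$. This is a contradiction. ∎

**Lemma A.4.** *For each $\tau\in[T]$ and $i\ne j$, there is a subspace $V_{\tau,i,j}\subseteq\mathbb R^\tau$ of dimension at most $N\Lambda$, determined by the utility matrices alone, with the following property. For every normalized $f$, some $y\in V_{\tau,i,j}$ satisfies*

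$$
\Big|\sum_{s<t}\big(f(u_{s,i})-f(u_{s,j})\big)-y_t\Big|\le K\max\{1,J_\tau(1)\}\qquad\text{for all }t\le\tau. \tag{10}
$$

*Proof.* Partition $[\tau-1]$ into at most $\Lambda$ dyadic intervals, and let $I(s)$ be the one containing $s$. Let $V_{\tau,i,j}$ consist of the paths

$$
y_t=\sum_{s<t}\langle a_{I(s)},u_{s,i}-u_{s,j}\rangle,
$$

with one arbitrary vector $a_I\in\mathbb R^N$ for each interval.

The point $\bar u_I$ lies in the relative interior of the convex hull of the rows observed during $I$. Hence there is an affine function $\ell_I$ with $\ell_I\ge f$ on this hull and $\ell_I(\bar u_I)=f(\bar u_I)$. It satisfies

$$
\frac1K\sum_{s\in I}\sum_{k=1}^K(\ell_I-f)(u_{s,k})
=\Big(|I|f(\bar u_I)-\sum_{s\in I}f(\bar u_{\{s\}})\Big)+\sum_{s\in I}\mathrm{Ex}[g_s](\pi).
$$

The term in parentheses telescopes to $\sum_{I'}\frac{|I'|}2J_{\bar u_{I'^-},\bar u_{I'^+}}(1)$, where $I'$ ranges over the dyadic subintervals of $I$ of length at least $2$. The last sum is at most $\sum_{s\in I}J^s(1)$ by Lemma A.2.

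All of these pairs belong to $\mathcal P_\tau$. Thus the nonnegative errors $(\ell_{I(s)}-f)(u_{s,k})$ sum to at most $KJ_\tau(1)$. Taking $a_I=\nabla\ell_I$ proves (10). ∎

**Lemma A.5.** *For any deterministic subspaces $V_{\tau,i,j}$ of dimension at most $D$, where $D\ge1$, Event 2 has probability at least $1-1/T$.*

*Proof.* Consider an increment $Z_{t+n,i}-Z_{t,i}$ with $1\le n\le T$. Let $k^*$ be the largest level at which one of its Bernoulli variables equals $1$, with $k^*=0$ if there is none. Below the top level, $k^*=k$ requires that no jump of level $k+1$ occurs. Hence

$$
\mathbb E2^{-k^*}\le\frac1T+\sum_{k\ge0}2^{-k}e^{-\varepsilon n2^{-k-1}}\le\frac1T+4\int_0^\infty e^{-\varepsilon nx}dx\le\frac5{\varepsilon n}.
$$

Let $r\ge1$. Given the Bernoulli variables, the increment falls in a fixed interval of length $2r$ with probability at most $2r2^{-k^*}$. This is trivial if there is no jump, and otherwise follows from the uniform variable of one jump at level $k^*$. The unconditional probability is thus at most $10r/(\varepsilon n)$.

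Fix $\tau,i,j,y,r$ and condition on the walk of arm $j$. Call $t$ a visit if $|y_t+Z_{t,i}-Z_{t,j}|\le r$. From any time and any past, the expected number of remaining visits is at most

$$
1+\sum_{n=1}^T\frac{10r}{\varepsilon n}\le\frac{11r\Lambda}\varepsilon.
$$

With $b=\lceil22r\Lambda/\varepsilon\rceil$, the conditional probability of $b$ further visits is at most $1/2$. Restarting after every $b$-th visit shows that $lb$ visits occur with probability at most $2^{-l}$.

The set $\{y\in V_{\tau,i,j}:\|y\|_\infty\le2KT\}$ has a $1$-net in $\ell_\infty$ of size at most $(1+4KT)^D\le2^{2D\Lambda}$. Take $l=\lceil5D\Lambda\rceil$. A union bound over the net, the integers $r\le T+2$, and $\tau,i,j$ gives a failure probability of at most $K^2T2^{-2\Lambda}\le1/T$.

For general $y$ and $r\le T$, use the nearest net point and the radius $\lceil r\rceil+1\le3r$. For $r>T$, the claim is trivial. ∎

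**Lemma A.6.** *Suppose Events 1 and 2 hold, and let $f$ be normalized. For each $r\ge1$, the set $\mathcal T_r=\{t\in[T]:\lambda_t\le r\}$ satisfies*

$$
|\mathcal T_r|=O(K^5D\Lambda^2r/\varepsilon^2),\qquad\sum_{t\in\mathcal T_r}\nu_t\le9K^2r/\varepsilon. \tag{11}
$$

*Moreover, (4) holds.*

*Proof.* Put $r'=8Kr/\varepsilon$. We may assume $\mathcal T_r$ is nonempty, and we let $\tau$ be its last round. Then $J_\tau(1)\le r'$. Lemma A.2 gives $\sum_{t\le\tau}\nu_t\le KJ_\tau(1)+1$, which proves the second bound in (11).

The first bound is trivial if $r'>T$. Otherwise, the paths $y^{ij}$ supplied by (10) satisfy $\|y^{ij}\|_\infty\le T+Kr'\le2KT$. The hedging part of (2) has the same value at every vertex, so

$$
F_t(e_i)-F_t(e_j)=\sum_{s<t}\big(f(u_{s,i})-f(u_{s,j})\big)+Z_{t,i}-Z_{t,j}.
$$

For $t\in\mathcal T_r$, we have $m_t\le10K^2r'$. The two leading arms $i,j$ therefore satisfy $|y_t^{ij}+Z_{t,i}-Z_{t,j}|\le11K^2r'$. Applying Event 2 to each pair of arms proves the first bound.

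To prove (4), note that the definition of $q_t$ gives

$$
F_t(p_t)-F_t(q_t)\le g_t(q_t)-g_t(p_t)\le\min\{1,\delta_t+\nu_t\}. \tag{12}
$$

When $\lambda_t>1$, Lemma A.3 and (12) imply

$$
\delta_t\le\frac1T+\frac1{\lambda_t}+\sqrt{\frac{\nu_t}{\lambda_t}}.
$$

Rounds with $\lambda_t\le1$ contribute at most $|\mathcal T_1|$ to $\sum_t\delta_t$. Rounds with $\lambda_t>T^2$ contribute at most $3$. Split the rest into $O(\Lambda)$ groups of the form $r/2<\lambda_t\le r$. By (11) and the Cauchy–Schwarz inequality, each group contributes at most

$$
1+\frac{2|\mathcal T_r|}r+\sqrt{\frac{18K^2T}\varepsilon}.
$$

Since $K\sqrt{T/\varepsilon}\le\varepsilon T+K^2/\varepsilon^2$, this proves (4). ∎

### A.3 Proof of Theorem 3.2

Let $f$ be the normalization of a member of $\mathcal F_{\rm anon}$, so that $f$ is anonymous and $T$-Lipschitz. Fix an observed row $x$, let $\operatorname{av}(x)$ be the mean of its entries, and put $l^*=\lceil2\Lambda\rceil$. We compare $f(x)$ with $\operatorname{av}(x)$ in three steps.

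- By anonymity, $f(x^{(l+1)})-f(x^{(l)})=\frac12J_{x^{(l)},S^{2^l}x^{(l)}}(1)$.
- Each entry of $x^{(l^*)}$ is within $N2^{-l^*}\le1/(2T^2)$ of $\operatorname{av}(x)$. Hence $|f(x^{(l^*)})-f(\operatorname{av}(x)\mathbf 1)|\le1/(2T)$.
- By Lemma C.2(c), $0\le f(\operatorname{av}(x)\mathbf 1)-\operatorname{av}(x)\le J_{\mathbf 0,\mathbf 1}(1)$.

Now take the single path $y_t=\sum_{s<t}(\operatorname{av}(u_{s,i})-\operatorname{av}(u_{s,j}))$. Summing the three estimates bounds the left side of (10) by $J_\tau(1)+1\le K\max\{1,J_\tau(1)\}$.

We may therefore let $V_{\tau,i,j}$ be the span of this path, and use $D=1$ in Lemmas A.5 and A.6. By (4) and (5), the regret is $\widetilde O(K^2\varepsilon T+K^5/\varepsilon^2)=\widetilde O(K^3T^{2/3})$. ∎

### A.4 Proof of Theorem 3.3

It suffices to treat normalized $f$ under Events 1 and 2. Since $\Gamma\le1$, we have $\gamma=KT^{-1/4}$. Let $\tilde p_t=(1-\gamma)p_t+\gamma\pi$. By (5), the regret of these lotteries is at most $W+\sum_t(g_t(q_t)-g_t(\tilde p_t))$.

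If $\delta_t\le\gamma/K$, then $\tilde p_t\ge(1-\gamma)q_t$. By Lemma C.1, the $t$-th term is at most $\gamma$.

If $\delta_t>\gamma/K=T^{-1/4}$, then Lemma A.3 and (12) force $\lambda_t\le\sqrt T$. Since $\tilde p_t\ge(1-\gamma)p_t$, the $t$-th term is at most $\gamma+\delta_t+\nu_t$. By (11), the values $\nu_t$ in these rounds sum to at most $9K^2T^{3/4}$.

The regret is thus at most $W+\gamma T+\sum_t\delta_t+9K^2T^{3/4}$, and (4) completes the proof. ∎

## B Omitted Details in Section 4

We prove Theorem 4.1. Fix a forecaster, and let $R\ge0$ be the supremum of $\mathrm{UReg}(\mathcal F_{\rm anon})$ over utility sequences. Set

$$
m=\lceil T^{8/(n-3)}\rceil,\qquad V=\Big\{0,\frac1m,\dots,\frac{m-1}m\Big\}^{n-3},\qquad L=40n^4m^2.
$$

Then $|V|\ge T^8$ and $L\le160n^4T^{16/(n-3)}$. It suffices to show that $\mathcal R:=L(R+1)=\Omega(T^{2/3})$.

### B.1 The Hard Instance

**Welfare functions.** Let $c\ge0$ and $w\in[-1,1]^V$. For $\xi=(\xi_1,\xi_2,\xi_3,x)\in[-n,n]^n$, write $r_v=5nm\|x-v\|_1$ and define

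$$
P_w(\xi)=10nm\sum_{k=1}^{n-3}\sum_{j=0}^{m-1}\Big|x_k-\frac jm\Big|
+\sum_{v\in V}\Big[(1-w_v)(2\xi_1-r_v)_++(1+w_v)(\xi_2-r_v)_+\Big].
$$

The bracket for $v$ vanishes unless $\|x-v\|_1\le2/(5m)$. Hence at most one bracket is nonzero near any point. The double sum contains $2r_v$ as a subsum, and adding $2r_v$ to the bracket gives

$$
(1-w_v)\max\{2\xi_1,r_v\}+(1+w_v)\max\{\xi_2,r_v\}.
$$

So $P_w$ is locally convex, and therefore convex. Its slope in each coordinate has absolute value at most $20nm^2$. It follows that

$$
G_{c,w}(\xi)=4c\xi_1+40nm^2\sum_{k=1}^n(n+1-k)\xi_k-P_w(\xi)
$$

is concave and increasing. Moreover, every slope of $G_{c,w}$ in coordinate $k$ is at least every slope in coordinate $k+1$.

Let $\mu_{(1)}\le\dots\le\mu_{(n)}$ be the $n$ smallest entries of $\mu\in[0,1]^N$. Define

$$
f_{c,w}(\mu)=G_{c,w}(\xi),\qquad\text{where }\xi_k=n\mu_{(k)}-(k-1).
$$

By the ordering of the slopes, this is the minimum of the same expression over all ordered $n$-tuples of distinct agents. Hence $f_{c,w}$ is concave, Pareto optimal, anonymous, and $(c+1)L$-Lipschitz. It is also affine in $(c,w)$. The rescaled function $(f_{c,w}-f_{c,w}(\mathbf 0))/((c+1)L)$ lies in $\mathcal F_{\rm anon}$ and has the same best responses.

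**Utilities.** For $v\in V$ and $y\in[0,1]$, take $\xi=(y/2,1-y,y/2,v)$. Let $\mu(v,y)$ have entries $(k-1+\xi_k)/n$ for $k\le n$, and entries $1$ for $k>n$. This vector is sorted and is affine in $y$.

Draw $v_t\in V$ and $\sigma_t\in\{-1,1\}$ uniformly and independently. The two rows of $u_t$ are $\mu(v_t,\frac{1+\sigma_t}2)$ and $\mu(v_t,\frac{1-\sigma_t}2)$.

Write a lottery as $p(z)=(\frac{1+z}2,\frac{1-z}2)$ with $z\in[-1,1]$. It produces $y=(1+\sigma_tz)/2$. The sum $\sum_k(n+1-k)\xi_k$ does not depend on $y$, so

$$
f_{c,w}(u_t^\top p(z))=(c+w_{v_t})\sigma_tz+\text{a term independent of }z. \tag{13}
$$

**Best responses.** The right derivative of $z\mapsto\mathbb E_{u\sim Q_t}f_{c,w}(u^\top p(z))$ has the form

$$
\Phi_t(z;c,w)=c\alpha_t(z)+a_t(z)+\langle b_t(z),w\rangle,\qquad z\in[-1,1).
$$

Here $\alpha_t(z),a_t(z)\in\mathbb R$ and $b_t(z)\in\mathbb R^V$ are determined by $Q_t$. When $c\ge0$ and $\|w\|_\infty\le1$, this derivative is nonincreasing in $z$. Taking $c=0$ and optimizing over $w$ gives

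$$
\|b_t(z)-b_t(z')\|_1\le a_t(z)-a_t(z')\qquad\text{for }z\le z'. \tag{14}
$$

We make one adjustment to the family, so that the coefficient of $c$ adds no curvature. Its current form is $4cn\mu_{(1)}$, and we replace it by a linear function of $\mu$.

To do so, change the signal coordinates of $\mu(v,y)$ to

$$
(\xi_1,\xi_2,\xi_3)=\Big(\frac y2,\ 1-y,\ \frac y4\Big).
$$

Replace the weights $n+1-k$ in $G_{c,w}$ by

$$
(\omega_1,\omega_2,\omega_3)=(7n,4n,2n),\qquad\omega_k=n+1-k\quad(k\ge4).
$$

Since $\omega_1/2-\omega_2+\omega_3/4=0$, the weighted sum is still independent of $y$. The weights are still positive and decrease by at least $1$ at each step. The total utility $\sum_j\mu_j(v,y)$ now equals $-y/(4n)$ plus a term independent of $y$.

Finally, replace the term $4c\xi_1$ by $8cn\sum_{j=1}^n\mu_j$, and replace $w$ by $-w$. We do this with $N=n$ agents, and explain below how to pass to larger $N$. We also exchange the two rows of each $u_t$.

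After these changes, $f_{c,w}$ is still concave, Pareto optimal, anonymous, and affine in $(c,w)$. Along $\mu(v,y)$ its slope in $y$ is $-2(c+w_v)$, and the lottery $p(z)$ produces $y=(1-\sigma_tz)/2$. Hence (13) and (14) remain valid, and now **$\alpha_t$ does not depend on $z$**. Since $\sum_k(\omega_k+\frac12)\le5n^2$, the function is $5(c+1)L$-Lipschitz.

For $N>n$, put $q=\lfloor N/n\rfloor$. Divide the sorted entries of $\mu$ into $n$ consecutive groups. The first $n-1$ groups have size $q$, and the last has the remaining $q'$ entries, where $q\le q'\le nq$. In the construction above, replace $\mu_{(k)}$ by the mean of group $k$, and use $8cnq^{-1}\sum_{j=1}^N\mu_j$ as the linear term. In $\mu(v,y)$, give every agent in group $k$ the utility $(k-1+\xi_k)/n$.

The slopes per agent remain ordered, because only the last group is larger. So $f_{0,w}$ is the minimum of its defining expression over all assignments of agents to groups of these sizes, and it is concave. The last group does not depend on $y$, so (13) is unchanged. Since $N/q\le2n$, the function is still $5(c+1)L$-Lipschitz.

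From now on, $f_{c,w}$ and $u_t$ denote this final construction. We use only its Lipschitz bound, its membership in $\mathcal F_{\rm anon}$ after rescaling, (13), (14), and the formula

$$
\Phi_t(z;c,w)=c\alpha_t+a_t(z)+\langle b_t(z),w\rangle.
$$

### B.2 Changing the SWF Without Changing Earlier Actions

Let $\mathcal Z=\{-1+j/(2T):0\le j<4T\}$, which contains $\pm1/2$. Let $\Pi_t$ be the orthogonal projection of $\mathbb R^V$ onto

$$
\operatorname{span}\{b_s(z):s\le t,\ z\in\mathcal Z\}.
$$

This projection has rank at most $4T^2$ and is independent of $v_t$. Therefore $\mathbb E\|\Pi_te_{v_t}\|_2^2\le4T^2/|V|\le4T^{-6}$.

Let $\mathcal G$ be the event that the $v_t$ are distinct and $\|\Pi_te_{v_t}\|_2\le T^{-2}$ for all $t$. Markov's inequality and a union bound give $\Pr(\mathcal G^c)\le5/T$.

For $\theta\in\mathbb R^T$, define the linear map

$$
w(\theta)=\sum_{t=1}^T\sigma_t\theta_t\,(e_{v_t}-\Pi_te_{v_t}).
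$$

Call $\theta$ *admissible* if $\|\theta\|_\infty\le1/2$. On $\mathcal G$, every admissible $\theta$ satisfies

$$
\|w(\theta)\|_\infty\le1,\qquad|\sigma_tw(\theta)_{v_t}-\theta_t|\le1/T. \tag{15}
$$

Let $z_t(c,\theta)$ be the smallest $z\in\mathcal Z$ with $\Phi_t(z;c,w(\theta))\le0$, or $1$ if there is none. We use the affine formula for $\Phi_t$, so this is defined outside $\mathcal G$ as well.

For $s\ge t$ and $z\in\mathcal Z$, the vector $e_{v_s}-\Pi_se_{v_s}$ is orthogonal to $b_t(z)$. Consequently, **$z_t(c,\theta)$ depends only on $c$, on $\theta_1,\dots,\theta_{t-1}$, and on the history before $u_t$ is drawn.**

On $\mathcal G$ and for admissible $\theta$, the number $z_t(c,\theta)$ is within $1/(2T)$ of the action of the planner $f_{c,w(\theta)}$. Define

$$
\rho(c,\theta)=\Big|\sum_{t=1}^T(c\sigma_t+\theta_t)\Big|-\sum_{t=1}^T(c\sigma_t+\theta_t)z_t(c,\theta).
$$

By (13) and (15), on $\mathcal G$ this is within $3(c+1)$ of that planner's regret before rescaling. Outside $\mathcal G$, it is at most $2(c+1)T$. The supremum in $\mathrm{UReg}$ is nonnegative and lies inside the expectation. So for fixed $c$ and any admissible $\theta$, even one chosen in hindsight,

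$$
\mathbb E\rho(c,\theta)\le5(c+1)LR+13(c+1)\le5(c+1)\mathcal R. \tag{16}
$$

### B.3 Steering a Planner

Let $B=\lceil1600\mathcal R\rceil$. If $B>T$, then $\mathcal R>T/1600$ and we are done. Assume $B\le T$, which also gives $\Pr(\mathcal G^c)\le1/4$.

Fix a block $I$ of $B$ consecutive rounds, with indicator vector $\mathbf 1_I$. Call $t\in I$ *responsive* if

$$
z_t(0,\mathbf 1_I/20)>1/2\qquad\text{and}\qquad z_t(0,-\mathbf 1_I/20)\le-1/2.
$$

We have

$$
\rho(0,\pm\mathbf 1_I/20)=\frac1{20}\sum_{t\in I}\big(1\mp z_t(0,\pm\mathbf 1_I/20)\big).
$$

Every term is nonnegative, and each unresponsive round contributes at least $1/40$ to one of the two sums. By (16), the expected number of unresponsive rounds is at most $400\mathcal R\le B/4$.

**Lemma B.1.** *Suppose that $\mathcal G$ holds, $t\in I$ is responsive, and both $\theta$ and $\theta+\mathbf 1_I/4$ are admissible. For every $c\ge0$,*

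$$
z_t(c,\theta)>-1/2\quad\Longrightarrow\quad z_t(c,\theta+\mathbf 1_I/4)>1/2.
$$

*Proof.* Put $\kappa=a_t(-1/2)-a_t(1/2)\ge0$ and $\chi(z)=\langle b_t(z),w(\mathbf 1_I)\rangle$. Since $\|w(\mathbf 1_I)\|_\infty\le2$, inequality (14) gives $|\chi(1/2)-\chi(-1/2)|\le2\kappa$.

Responsiveness and the monotonicity of $\Phi_t$ give

$$
a_t(1/2)+\frac{\chi(1/2)}{20}>0\ge a_t(-1/2)-\frac{\chi(-1/2)}{20}.
$$

Thus $20\kappa<\chi(1/2)+\chi(-1/2)\le2\chi(1/2)+2\kappa$, so $\chi(1/2)>9\kappa$.

The hypothesis gives $\Phi_t(-1/2;c,w(\theta))>0$. Because $\alpha_t$ does not depend on $z$, inequality (14) then gives $\Phi_t(1/2;c,w(\theta))>-2\kappa$. Adding $\mathbf 1_I/4$ to $\theta$ increases this derivative by $\chi(1/2)/4\ge2\kappa$, which makes it positive. Monotonicity in $z$ proves the claim. ∎

### B.4 Proof of Theorem 4.1

Set $c=10^4\sqrt B$. We choose $\theta$ on $\lfloor T/B\rfloor$ consecutive blocks, in order. Suppose it has been chosen before block $I$, using only earlier rounds. Consider two continuations, both zero after $I$.

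- Define $\theta^0$ recursively on $I$ by $z_t^0=z_t(c,\theta^0)$ and $\theta_t^0=-\frac14\operatorname{sign}(z_t^0)$. This is well defined by Section B.2.
- Let $\theta^1=\theta^0+\mathbf 1_I/4$ and $z_t^1=z_t(c,\theta^1)$.

Both continuations are admissible, and both $z_t^0$ and $z_t^1$ are determined before $\sigma_t$ is drawn. For $o\in\{0,1\}$, put

$$
X^o=\sum_{t\in I}(c\sigma_t+\theta_t^o)z_t^o.
$$

At the end of the block, keep the continuation with the smaller $X^o$. We claim that

$$
\mathbb E\min\{X^0,X^1\}\le-B/64. \tag{17}
$$

If $\mathbb E\sum_{t\in I}|z_t^0|\ge B/16$, this follows from $\mathbb EX^0=-\frac14\mathbb E\sum_{t\in I}|z_t^0|$.

Otherwise, the expected number of rounds with $|z_t^0|>1/4$ is at most $B/4$. Unresponsive rounds account for at most another $B/4$ in expectation, and so does the failure of $\mathcal G$. By Lemma B.1, the expected number of rounds with $z_t^1-z_t^0\ge1/4$ is at least $B/4$.

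The sum $Y=\sum_{t\in I}\sigma_t(z_t^1-z_t^0)$ therefore satisfies $\mathbb EY^2\ge B/64$. Its increments are conditionally symmetric and bounded by $2$. Expanding the fourth power one increment at a time gives

$$
\mathbb EY^4\le\sum_{k=1}^B\big(96(k-1)+16\big)\le48B^2.
$$

By Hölder's inequality, $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}\ge\sqrt B/4000$. Each sum $\sum_{t\in I}\sigma_tz_t^o$ has mean zero, and each sum $\sum_{t\in I}\theta_t^oz_t^o$ is at most $B/2$. Hence

$$
\mathbb E\min\{X^0,X^1\}\le\frac B2-\frac c2\,\mathbb E|Y|\le-\frac{3B}4.
$$

This proves (17).

Set $\theta_t=0$ on the leftover rounds, which then contribute zero in expectation. By Section B.2, the choices made in later blocks do not alter the actions in earlier ones. Summing (17) and applying (16),

$$
\frac T{128}\le\Big\lfloor\frac TB\Big\rfloor\frac B{64}\le\mathbb E\rho(c,\theta)\le5\big(10^4\sqrt B+1\big)\mathcal R=O(\mathcal R^{3/2}).
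$$

Thus $\mathcal R=\Omega(T^{2/3})$, which proves the first statement. The second follows by taking $n=3+\lceil\log_2T\rceil$. ∎

## C Auxiliary Lemmas

**Lemma C.1.** *Let $G$ be concave and nonnegative on $\Delta_K$. If $p,p'\in\Delta_K$ and $p'\ge\alpha p$ for some $\alpha\in[0,1]$, then $G(p')\ge\alpha G(p)$.*

*Proof.* Write $p'=\alpha p+(1-\alpha)p''$ with $p''\in\Delta_K$, and apply concavity. ∎

**Lemma C.2.** *Let $J$ be a nonnegative combination of hedging gains.*

*(a) $J$ is concave, $J(0)=0$, and $J(2-x)=J(x)$. Hence $J$ is nonnegative, $J$ is nondecreasing on $[0,1]$, and $J(x)/x$ is nonincreasing.*

*(b) $|J(y)-J(y')|\le J(|y-y'|)$ for all $y,y'\in[0,2]$.*

*(c) $f((1-y)a+yb)-(1-y)f(a)-yf(b)\le J_{a,b}(2y)$ for all $y\in[0,1]$.*

*Proof.* Part (a) follows from the definition. For (b), concavity places any increment of $J$ over a length $x$ between $J(2)-J(2-x)=-J(x)$ and $J(x)-J(0)=J(x)$. For (c), the right side is the left side plus the same nonnegative expression with $a$ and $b$ exchanged. ∎

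**Lemma C.3.** *Every supermodular SWF satisfies (1). For some $d=O(N\Lambda^2)$, the class $\mathcal F_d^{\rm reg}$ contains $\mathcal F_{\rm lip}$ and all power means with $\rho\in[-\infty,1]$. A weighted NSW whose positive weights are at least $\alpha$ belongs to $\mathcal F_d^{\rm reg}$ for some $d=O(\Lambda/\alpha)$.*

*Proof.* Move from $x$ to $y\ge x$ one coordinate at a time. By supermodularity, each increment is largest when all other coordinates equal $1$. This proves (1), even without its first term. By concavity of $h_n$, it also shows that

$$
|f(x)-f(y)|\le\sum_n\big(h_n(\delta)-h_n(0)\big)\qquad\text{whenever }\|x-y\|_\infty\le\delta.
$$

For finite $\rho\le1$, weighted power means have mixed partial derivatives $(1-\rho)\,\partial_jf\,\partial_kf/f\ge0$ in the interior. They are therefore supermodular, and this extends to the boundary and to $\rho=-\infty$ by taking limits. For weighted NSW, the bound above is at most $N\delta^\alpha$, which proves the last claim.

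For an unweighted power mean, $h_n(s)=(1-(1-s^\rho)/N)^{1/\rho}$. Put $\zeta=\eta/N$ and $\rho_0=1/(2N\ln(1/\zeta))$. Choose $\delta=2^{-d}$ with $\delta^{\rho_0}\le\zeta\rho_0$ and $d\ge4\Lambda$. This requires only $d=O(N\Lambda^2)$.

If $\rho\le\rho_0$, monotonicity of power means in $\rho$ gives $h_n(\delta)\le e^{-1/(2N\rho_0)}=\zeta$. If $\rho\ge\rho_0$, then $s\mapsto s^{1/\rho}$ is $(1/\rho)$-Lipschitz on $[0,1]$, so $h_n(\delta)-h_n(0)\le\delta^\rho/(N\rho)\le\zeta$. In both cases $f\in\mathcal F_d$.

Finally, $d\ge4\Lambda$ gives $2^{-d}\le\eta$, so $\mathcal F_{\rm lip}\subseteq\mathcal F_d^{\rm reg}$. ∎
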